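# An exact condition on dependent noise for convergence in probability of stochastic search on compact spaces

Claude

*Autonomous unpublished manuscript*

We consider search methods $X_{t+1}=T(X_t,Y_t)$ on compact metric spaces which leave the set of global minimizers of a continuous function invariant. Under a nominal law $\nu$ of $Y_t$, they are assumed to be continuous in probability and to decrease the function strictly in the mean outside that set. We characterize the sequences $(Y_t)$ in a standard Borel space, possibly dependent and nonstationary, for which all these methods converge in probability to the set of minimizers.

*Keywords:* Global optimization; Stochastic search; Dependent noise; Lyapunov function; Hellinger distance

This paper determines which sources of randomness can drive a general stochastic search. Ombach [4, Theorem 1] proved that invariance, almost everywhere continuity and strict mean descent imply convergence in probability when the $Y_t$ are independent with a common law $\nu$. Radwański [6], Ombach and Tarłowski [5] and Tarłowski [8,9] treated nonautonomous methods, and in Ref. [9] the objective need not be a supermartingale. These papers give sufficient conditions and keep the noise independent. Xu [12] studies running times of particular searches driven by correlated sources on finite alphabets.

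Our main result, Theorem 1, weakens Ombach's continuity assumption to continuity in probability. It replaces independence and identical distribution by a condition which is necessary and sufficient for the convergence of all methods in the resulting class. The condition is a Hellinger series, as in the absolute continuity criteria of Kakutani [2] and of Kabanov, Liptser and Shiryaev [1]. Here the series runs backwards in time along limits of the noise, and the conditional laws of the noise itself need not approach $\nu$. We also borrow the idea of limiting equations [7], Knight's prediction process [3], and the conversion of Hellinger distance into a gambler's profit, see Vovk [10]. Sections 5 and 6 contain applications and examples.

**1.** Let $\nu$ be a probability measure on a standard Borel space $B$. A *method* consists of a compact metric space $A$, a continuous function $f:A\to\mathbb R$ with $\min f=0$, and a Borel map $T:A\times B\to A$. We write $A^*=f^{-1}(0)$ and $Uf(x)=\int_B f(T(x,y))\,\nu(dy)$. The assumptions of Ref. [4] are:

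(**A**) If $x_n\to x$, then $T(x_n,\cdot)\to T(x,\cdot)$ $\nu$-almost everywhere.

(**B**) $T(A^*\times B)\subset A^*$.

(**C**) $Uf(x)<f(x)$ for $x\notin A^*$.

We will also use a weaker form of (**A**):

(**A′**) If $x_n\to x$, then $T(x_n,\cdot)\to T(x,\cdot)$ in $\nu$-probability.

A *noise* is an arbitrary sequence $Y_0,Y_1,\dots$ of $B$-valued random variables. Given $X_0$ independent of the noise, put $X_{t+1}=T(X_t,Y_t)$. We say that the method *converges* if
$$\lim_{t\to\infty}\operatorname{Prob}(\operatorname{dist}(X_t,A^*)<\varepsilon)=1\quad\text{for all }\varepsilon>0.\tag{1}$$

We may identify $B$ with a Borel subset of the Cantor set and pass to its closure, setting $T(x,y)=x$ for the added points $y$. This affects none of the properties above. So from now on $B$ is a closed subset of the Cantor set. In particular, its clopen sets generate the Borel $\sigma$-algebra $\mathcal B(B)$.

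For probability measures $\mu,\nu$ with densities $p,q$ with respect to a measure $\rho$, let
$$H^2(\mu,\nu)=\int(\sqrt p-\sqrt q)^2\,d\rho .$$

Let $\Pi_t$ be the conditional law of $(Y_t,Y_{t+1},\dots)$ given $Y_0,\dots,Y_{t-1}$, and let $\nu_t$ be its first marginal. Let $p_t(Y_0,\dots,Y_{t-1},\cdot)$ be a jointly Borel version of $d\nu_t/d\nu$, taken to be $\infty$ on a $\nu$-null set carrying the singular part. Put $\ell_t=p_t(Y_0,\dots,Y_t)$.

Spaces of probability measures carry the weak topology, so $(Y_t,\Pi_t)$ takes values in a compact metrizable space. We extend all processes to negative times by constants. A *limit noise* is a limit in law $(Z_s,\Lambda_s)_{s\in\mathbb Z}$ of $(Y_{t_k+s},\Pi_{t_k+s})_{s\in\mathbb Z}$ along some sequence $t_k\to\infty$. For a limit noise define
$$\mathcal H_{s,r}=\sigma(Z_q,\ q<s;\ \Lambda_q,\ q\le r)\quad(r\le s),\qquad \mathcal H_s=\bigcap_{r\le s}\mathcal H_{s,r}.$$
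All $\sigma$-algebras of events are completed. Informally, $\mathcal H_s$ records the past values of the noise and the predictions made in the remote past. Let $\kappa_s$ be the conditional law of $Z_s$ given $\mathcal H_s$. Our conditions on the noise are:

(**N1**) $e(K):=\limsup_{t\to\infty}\operatorname{Prob}(\ell_t>K)\to0$ as $K\to\infty$.

(**N2**) For every limit noise, $\sum_{s<0}H^2(\kappa_s,\nu)<\infty$ almost surely.

The following theorem is proved in Sections 2–4.

**THEOREM 1.** *For any noise the following statements are equivalent.*

(i) *Every method satisfying* (**A′**), (**B**), (**C**) *converges, for every $X_0$ independent of the noise.*

(ii) *Conditions* (**N1**) *and* (**N2**) *hold.*

*If* (**N1**) *holds, or the $Y_t$ are independent, or $\nu$ is purely atomic, then these statements are also equivalent to:*

(iii) *Every method satisfying* (**A**), (**B**), (**C**) *converges from every deterministic initial point.*

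For independent $Y_t$ with law $\nu$ we have $\ell_t=1$ and $\kappa_s=\nu$, which gives Ombach's theorem. Statement (ii) always implies (iii). Outside the three cases listed we do not claim that (iii) implies (**N1**).

A simpler condition involves only the one-step laws:

(**N3**) Whenever $t_k\to\infty$ and $(\nu_{t_k+s})_{s<0}$ converges in law to $(\lambda_s)_{s<0}$, we have $\sum_{s<0}H^2(\lambda_s,\nu)<\infty$ almost surely.

**COROLLARY 1.** *Conditions* (**N1**) *and* (**N3**) *together imply* (i). *If the $Y_t$ are independent or $B$ is finite, then their conjunction is equivalent to each of* (i) *and* (iii).

Section 6 shows that in general no condition on the law of the process $(\nu_t)$ alone can characterize (i) or (iii).

**2.** We begin with a Lyapunov argument for trajectories defined at all integer times. The Lyapunov functions are small powers of $f$.

**LEMMA 1.** *For every probability measure $\mu$ on $B$ and every Borel $v:B\to[0,1]$,*
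$$\int v\,d\mu\le\Big(\int v^2\,d\nu\Big)^{1/2}+3H^2(\mu,\nu).$$

*Proof.* Put $h=H^2(\mu,\nu)$, $\bar v=\int v\,d\nu$, $R=(\int v^2d\nu)^{1/2}$ and $\sigma^2=R^2-\bar v^2$. Since $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q)$, the Cauchy–Schwarz inequality gives
$$\int v\,d\mu-\bar v=\int(v-\bar v)(p-q)\,d\rho\le h+2\sigma\sqrt h\le3h+\sigma^2/2 .$$
Finally, $\sigma^2=(R-\bar v)(R+\bar v)\le2(R-\bar v)$. □

**PROPOSITION 1.** *Assume* (**A′**), (**B**), (**C**). *Let $(\Xi_s)_{s\in\mathbb Z}$ be adapted to a filtration $(\mathcal G_s)$ and satisfy $\Xi_{s+1}=T(\Xi_s,Z_s)$, where $Z_s$ has conditional law $\mu_s$ given $\mathcal G_s$. If $\sum_{s<0}H^2(\mu_s,\nu)<\infty$ almost surely, then $\Xi_0\in A^*$ almost surely.*

*Proof.* We may assume $f\le1$. The function $\Delta=f-Uf$ is continuous by (**A′**), zero on $A^*$ by (**B**), and positive elsewhere by (**C**).

Put $h_s=H^2(\mu_s,\nu)$ and let $0<\alpha\le1/2$. Lemma 1 with $v=f(T(\Xi_s,\cdot))^\alpha$, followed by Jensen's inequality, gives
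$$E[f(\Xi_{s+1})^\alpha\mid\mathcal G_s]\le Uf(\Xi_s)^\alpha+3h_s .$$
Also $(Uf)^\alpha\le f^\alpha-\alpha\Delta$, because the derivative of $z^\alpha$ is at least $\alpha$ on $(0,1]$.

Fix $\delta>0$ and let $\chi_s$ be the indicator of $\{\sum_{r<s}h_r\le\delta\}$. Then $\chi_{s+1}$ is $\mathcal G_s$-measurable, $\chi_{s+1}\le\chi_s$, and $\sum_s h_s\chi_{s+1}\le\delta$. Hence the numbers $a_s=E[\chi_sf(\Xi_s)^\alpha]\in[0,1]$ satisfy
$$a_{s+1}\le a_s-\alpha E[\chi_s\Delta(\Xi_s)]+3E[h_s\chi_{s+1}].\tag{2}$$

Summing, we get $\sum_sE[\chi_s\Delta(\Xi_s)]<\infty$, so $\chi_s\Delta(\Xi_s)\to0$ almost surely as $s\to-\infty$. By compactness of $A$, also $\chi_sf(\Xi_s)\to0$, and therefore $a_s\to0$ as $s\to-\infty$. Summing (2) again gives $a_b\le3\delta$ for every $b$.

This bound does not depend on $\alpha$. Letting $\alpha\to0$ and using (**B**), we obtain for $b\le0$
$$\operatorname{Prob}(\Xi_0\notin A^*)\le\operatorname{Prob}(\Xi_b\notin A^*)\le3\delta+\operatorname{Prob}(\chi_b=0).$$
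Now let $b\to-\infty$ and then $\delta\to0$. □

**3.** Fix a method satisfying (**A′**), (**B**), (**C**). By compactness, every sequence of times tending to infinity has a subsequence $t_k$ along which
$$(X_{t_k+s},Y_{t_k+s},\Pi_{t_k+s})_{s\in\mathbb Z}\longrightarrow(\Xi_s,Z_s,\Lambda_s)_{s\in\mathbb Z}\quad\text{in law}.\tag{3}$$
Put $R_s=(\Xi_q,Z_{q-1},\Lambda_q)_{q\le s}$ and $\mathcal K_s=\sigma(R_s)$. Taking $A$ to be one point, we see that the next lemma also applies to any limit noise, with $\mathcal K_s=\mathcal H_{s,s}$.

**LEMMA 2.** (a) *The conditional law of $(Z_s,Z_{s+1},\dots)$ given $\mathcal K_s$ is $\Lambda_s$.*

(b) *Under* (**N1**), *the law of $(R_s,Z_s)$ is absolutely continuous with respect to $\operatorname{Law}(R_s)\otimes\nu$.*

(c) *Under* (**N1**), *$\Xi_{s+1}=T(\Xi_s,Z_s)$ almost surely.*

*Proof.* Let $R_s^k$ be the counterpart of $R_s$ on the left of (3). It is a function of $X_0,Y_0,\dots,Y_{t_k+s-1}$, and $X_0$ is independent of the noise. So for continuous $\Psi$ and $g$, and large $k$,
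$$E\Big[\Psi(R^k_s)\Big(g(Y_{t_k+s},Y_{t_k+s+1},\dots)-\int g\,d\Pi_{t_k+s}\Big)\Big]=0 .$$
This identity passes to the limit and proves (a).

For every Borel $\Phi$ with values in $[0,1]$, the definition of $\ell_t$ gives
$$E\Phi(R^k_s,Y_{t_k+s})\le\operatorname{Prob}(\ell_{t_k+s}>K)+K\,E\int\Phi(R_s^k,y)\,\nu(dy).\tag{4}$$
Thus, for continuous $\Phi$,
$$E\Phi(R_s,Z_s)\le e(K)+K\,E\int\Phi(R_s,y)\,\nu(dy).\tag{5}$$
Approximation in $L^1$ of the measure $\operatorname{Law}(R_s,Z_s)+\operatorname{Law}(R_s)\otimes\nu$ extends (5) to all Borel $\Phi$ with values in $[0,1]$. Applying it to indicators of null sets and letting $K\to\infty$ proves (b).

For (c), let $\psi:A\to[0,1]$ be continuous and let $\varepsilon>0$. By (**A′**), the map $x\mapsto\psi(T(x,\cdot))\in L^1(\nu)$ is continuous. Using a finite partition of unity on $A$, we find a continuous $J:A\times B\to[0,1]$ with
$$\sup_x\int|\psi(T(x,y))-J(x,y)|\,\nu(dy)\le\varepsilon .$$
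By (3) and (4), $E|\psi(\Xi_{s+1})-J(\Xi_s,Z_s)|\le e(K)+K\varepsilon$. By (5), the same bound holds for $E|J(\Xi_s,Z_s)-\psi(T(\Xi_s,Z_s))|$. Letting $\varepsilon\to0$ and then $K\to\infty$ gives $\psi(\Xi_{s+1})=\psi(T(\Xi_s,Z_s))$ almost surely. Countably many such $\psi$ separate the points of $A$. □

*Proof of Theorem 1, sufficiency.* Assume (ii) and consider a limit (3). For $r\le s$ put
$$\mathcal G_{s,r}=\mathcal K_r\vee\sigma(Z_r,\dots,Z_{s-1}),\qquad\mathcal G_s=\bigcap_{r\le s}\mathcal G_{s,r}.$$
Then $(\mathcal G_s)$ is a filtration, and $(\Xi_s)$ is adapted to it by Lemma 2(c).

By Lemma 2(a), $\mathcal K_r$ and $(Z_q)_{q\ge r}$ are conditionally independent given $\Lambda_r$. Hence, for bounded Borel $g$,
$$E[g(Z_s)\mid\mathcal G_{s,r}]=E[g(Z_s)\mid\Lambda_r,Z_r,\dots,Z_{s-1}]=E[g(Z_s)\mid\mathcal H_{s,r}].$$
The second equality holds because $\mathcal H_{s,r}$ lies between the other two $\sigma$-algebras. Let $r\to-\infty$. The reverse martingale theorem shows that $\kappa_s$ is the conditional law of $Z_s$ given $\mathcal G_s$.

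By (**N2**) and Proposition 1, $\Xi_0\in A^*$ almost surely. So every limit point of the laws of $X_t$ is carried by $A^*$, which is (1). Thus (ii) implies (i), and (i) clearly implies (iii). □

**4.** For necessity we construct methods which do not converge. We need two more lemmas. The first exchanges an intersection and a join of $\sigma$-algebras, which is not permitted in general, see Ref. [11].

**LEMMA 3.** *Under* (**N1**), *every limit noise satisfies $\mathcal H_{s+1}=\mathcal H_s\vee\sigma(Z_s)$.*

*Proof.* The inclusion $\supset$ is clear. Let $\Omega$ be the sample space of the limit noise. On $\mathcal H_{s,s}\otimes\mathcal B(B)$ consider $Q_0=\operatorname{Prob}\otimes\,\nu$ and the image $Q$ of $\operatorname{Prob}$ under $\omega\mapsto(\omega,Z_s(\omega))$. By Lemma 2(b), $dQ=p\,dQ_0$ for some density $p$.

Let $E_r$ and $E_{-\infty}$ denote conditional expectations under $Q_0$ given $\mathcal H_{s,r}\otimes\mathcal B(B)$ and $\mathcal H_s\otimes\mathcal B(B)$, respectively. Then $E_r\Phi\to E_{-\infty}\Phi$ in $L^1(Q_0)$ as $r\to-\infty$. For product functions this is the reverse martingale theorem, and their span is dense. Consequently, for bounded $\Phi$,
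$$\frac{E_r(p\Phi)}{E_rp}\longrightarrow\frac{E_{-\infty}(p\Phi)}{E_{-\infty}p}\quad\text{in }Q\text{-probability},\tag{6}$$
all denominators being positive $Q$-almost surely.

A bounded $\mathcal H_{s+1}$-measurable variable $\xi$ has the form $\Phi(\omega,Z_s(\omega))$. By Bayes' formula, the left side of (6), evaluated at $(\omega,Z_s(\omega))$, equals
$$E[\xi\mid\mathcal H_{s,r}\vee\sigma(Z_s)]=E[\xi\mid\mathcal H_{s+1,r}]=\xi .$$
So $\xi$ equals the right side, which is $\mathcal H_s\vee\sigma(Z_s)$-measurable. □

Let $\mathcal D$ be the set of functions $g/\int g\,d\nu$, where $g:B\to[3/4,3/2]$ is locally constant with rational values. This set is countable. Its members take values in $[1/2,2]$ and have $\nu$-integral one. We regard them as fair bets under $\nu$.

**LEMMA 4.** *For every probability measure $\mu$ on $B$ there is $g\in\mathcal D$ such that*
$$\int\frac{d\mu}{g}\le\exp\big(-H^2(\mu,\nu)/25\big).$$

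*Proof.* If $\mu=\nu$, take $g=1$. Otherwise let $\rho=(\mu+\nu)/2$, and write $d\mu=(1+z)\,d\rho$ and $d\nu=(1-z)\,d\rho$, where $|z|\le1$. Put $D=\int z^2d\rho\le1$. Then
$$H^2(\mu,\nu)\le2D,\qquad\int z\,d\mu=D=-\int z\,d\nu,\qquad\int z^2d\mu\le2D .$$
The function $v=(z+D)/4$ takes values in $[-1/4,1/2]$. It satisfies $\int v\,d\nu=0$, $\int v\,d\mu=D/2$ and $\int v^2d\mu\le5D/16$. Since $1/(1+v)\le1-v+\frac43v^2$,
$$\int\frac{d\mu}{1+v}\le1-\frac D{12}\le e^{-H^2(\mu,\nu)/24}<e^{-H^2(\mu,\nu)/25}.$$
It remains to approximate $1+v$ in $L^1(\rho)$ by members of $\mathcal D$. □

*Proof of Theorem 1, necessity.* Let $W$ be the one-point compactification of the space $\bigsqcup_{t\ge0}B^t$ of finite words, with added point $\infty$. It is compact and metrizable. Write $|w|$ for the length of $w$, and set $|\infty|=\infty$ and $\infty y=\infty$. Concatenation $(w,y)\mapsto wy$ is continuous on $W\times B$. Given integers $1\le a_1<a_2<\dots$, put
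$$\beta_t=\frac1{t+1}+\sum_{k:\,a_k>t}2^{-k},\qquad\beta_\infty=0 .$$
Then $w\mapsto\beta_{|w|}$ is continuous, and
$$\beta_{t+1}<\beta_t,\qquad\beta_{a_k}+2^{-k}<\beta_{a_k-1}.\tag{7}$$

*Case 1:* (**N1**) *fails.* There are $\eta>0$ and $a_1<a_2<\dots$ such that the sets $G_k=\{p_{a_k-1}>2^{k+1}\}\subset B^{a_k}$ satisfy
$$\operatorname{Prob}\big((Y_0,\dots,Y_{a_k-1})\in G_k\big)>\eta .\tag{8}$$
Each section $\{y:wy\in G_k\}$ has $\nu$-measure at most $2^{-k-1}$.

Approximate $G_k$ by a clopen set with respect to the measure
$$\operatorname{Law}(Y_0,\dots,Y_{a_k-1})+\operatorname{Law}(Y_0,\dots,Y_{a_k-2})\otimes\nu,$$
and delete the sections of $\nu$-measure greater than $2^{-k}$. By Markov's inequality, the words $w$ affected by the deletion have arbitrarily small probability if the approximation is close enough. So we may assume that $G_k$ is clopen, satisfies (8), and has all sections of measure at most $2^{-k}$.

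Let $A=W\times\{0,1\}$ and $f(w,c)=\beta_{|w|}+c$. Put $T((w,c),y)=(wy,1)$ if $wy\in\bigcup_kG_k$, and $T((w,c),y)=(wy,0)$ otherwise. The map $T$ is continuous in the state at finite words, and the bound on the sections gives (**A′**) at $w=\infty$. The only minimizer $(\infty,0)$ is fixed, and (**C**) follows from (7). Starting from $(\emptyset,0)$ we have $\operatorname{Prob}(f(X_{a_k})\ge1)>\eta$ for all $k$. Hence (i) fails.

If $\nu$ is purely atomic, then (**A′**) and (**A**) coincide. If the $Y_t$ are independent, we skip the approximation and take $G_k=B^{a_k-1}\times G_k'$ with $\nu(G_k')\le2^{-k-1}$. Almost every $y$ belongs to only finitely many $G'_k$, so (**A**) holds. In both situations (iii) fails too.

*Case 2:* (**N1**) *holds and* (**N2**) *fails.* We construct a nonconvergent method satisfying (**B**) and (**C**) for which $T$ is continuous. This disproves both (i) and (iii).

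Take a limit noise such that, with $h_s=H^2(\kappa_s,\nu)$, the event $\Gamma=\{\sum_{s<0}h_s=\infty\}$ has probability $4\eta>0$.

*Step 1: bets on the limit noise.* Enumerate $\mathcal D$, and let $\gamma_s$ be its first member satisfying Lemma 4 for $\mu=\kappa_s$. This choice is $\mathcal H_s$-measurable. Successive conditioning gives
$$E\prod_{a\le s<b}\frac{e^{h_s/25}}{\gamma_s(Z_s)}\le1 .$$
By Markov's inequality, for fixed $b$ the product $\prod_{a\le s<b}\gamma_s(Z_s)$ tends to infinity in probability on $\Gamma$ as $a\to-\infty$. We can therefore choose $0=n_0<n_1<\dots$ so that the integer intervals $I_j=[-n_j,-n_{j-1})$ satisfy
$$\operatorname{Prob}\Big(\Gamma\cap\Big\{\prod_{s\in I_j}\gamma_s(Z_s)<4\Big\}\Big)\le\eta2^{-j},\qquad j\ge1.\tag{9}$$

*Step 2: an automaton which places the bets.* We construct finite sets $M_s$ and $\mathcal H_s$-measurable variables $m_s\in M_s$ for $s\le0$. For $s<0$ we also construct bets $g_{s,m}\in\mathcal D$, $m\in M_s$, and locally constant maps $\varphi_s:M_s\times B\to M_{s+1}$, such that
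$$\operatorname{Prob}\big(g_{s,m_s}\ne\gamma_s\ \text{ or }\ \varphi_s(m_s,Z_s)\ne m_{s+1}\big)\le\eta2^s.\tag{10}$$

Let $M_0$ be one point, and suppose that $m_{s+1}$ has been chosen. By Lemma 3, the events of $\mathcal H_s$ and the events $\{Z_s\in G\}$, with $G$ clopen, generate $\mathcal H_{s+1}$. So, outside an event of arbitrarily small probability, $m_{s+1}$ is a function of the indicators of finitely many of them. Likewise, outside an event of arbitrarily small probability, $\gamma_s$ is a function of the indicators of finitely many events of $\mathcal H_s$. Let $m_s$ be the vector of indicators of all the events of $\mathcal H_s$ just used. This gives (10).

Start the automaton $(\varphi_s)$ at time $-n_k$ in a state $m\in M_{-n_k}$ and feed it a word of length $n_k$. Let $L_k(m)$ be the set of words for which the product of its bets, evaluated at the successive letters, is at least $4$ on each of $I_k,\dots,I_1$. This set is clopen, and we also regard it as a cylinder in $B^{\mathbb N}$. By (9), (10) and Lemma 2(a),
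$$2\eta\le\operatorname{Prob}\big((Z_{-n_k},\dots,Z_{-1})\in L_k(m_{-n_k})\big)\le E\max_m\Lambda_{-n_k}(L_k(m)).$$

*Step 3: return to the original noise.* The function $\Lambda\mapsto\max_m\Lambda(L_k(m))$ is continuous. Hence $E\max_m\Pi_a(L_k(m))>\eta$ for arbitrarily large $a$. Choose such times $a_k\ge1$ with $a_{k+1}>a_k+n_k+1$. A maximizing $m$ can be chosen as a Borel function $\sigma_k:B^{a_k}\to M_{-n_k}$ of the past, and then
$$\operatorname{Prob}\big((Y_{a_k},\dots,Y_{a_k+n_k-1})\in L_k(\sigma_k(Y_0,\dots,Y_{a_k-1}))\big)>\eta .\tag{11}$$
Changing $\sigma_k$ on a set of sufficiently small probability, we make it locally constant and keep (11).

*Step 4: the capital of the automaton.* Consider an element $o$ and triples $(s,m,v)$ with $s\le0$, $m\in M_s$ and $v>0$. For $s\in I_j$ and $y\in B$, put $v'=v\,g_{s,m}(y)$ if $v<4$, and $v'=v$ otherwise. Define
$$F((s,m,v),y)=\begin{cases}(s+1,\varphi_s(m,y),v')&\text{if }s+1\in I_j,\\ (s+1,\varphi_s(m,y),1)&\text{if }s+1=-n_{j-1}\text{ and }v'\ge4,\\ o&\text{otherwise.}\end{cases}$$
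Let $F$ send $o$ and all triples with $s=0$ to $o$.

Let $S$ consist of $o$, the triples $(-n_j,m,1)$ with $j\ge0$ and $m\in M_{-n_j}$, and all triples reachable from these. For each $s$ it contains finitely many triples, and all of them have $v<8$. Give $S$ the topology of the one-point compactification of the discrete set $S\setminus\{o\}$. Then $F$ is continuous on $S\times B$. Indeed, at a triple it is locally constant in $y$, and it either increases $s$ by one or takes the value $o$.

Define $u(o)=0$, $u=1$ on triples with $s=0$, and
$$u(s,m,v)=2^{-j}\,2^{-(s+n_j)/(n_j-n_{j-1})}\,v\qquad(s\in I_j).$$
The function $u$ is positive off $o$. It is continuous, since $u\le8\cdot2^{-j}$ for $s\in I_j$.

We have $\int v'\,d\nu=v$. At the last step of $I_j$ the new value of $u$ is $2^{-j+1}$ if $v'\ge4$ and zero otherwise, so it is at most $2^{-j-1}v'$. Thus at each step of $I_j$ the $\nu$-mean of the new value of $u$ is at most $2^{-1/(n_j-n_{j-1})}$ times the old value. At $s=0$ the new value is zero. Therefore
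$$\int u(F(c,y))\,\nu(dy)<u(c)\qquad\text{for all }c\ne o.\tag{12}$$
Moreover, every word of $L_k(m)$ leads from $(-n_k,m,1)$, where $u=2^{-k}$, to a state with $u=1$.

*Step 5: the method.* Let $O_k\subset S$ be the clopen set consisting of $o$ and the triples with $s\le-k$. Put $A=W\times S$, $f(w,c)=\beta_{|w|}+u(c)$, and
$$T((w,c),y)=\begin{cases}\big(wy,(-n_k,\sigma_k(wy),1)\big)&\text{if }|w|=a_k-1\text{ and }c\in O_k,\\ \big(wy,F(c,y)\big)&\text{otherwise.}\end{cases}$$

At finite words $T$ is continuous, because the two cases are separated by clopen sets. Near $(\infty,c)$ with $c\ne o$ only the second case occurs. As $(w,c)\to(\infty,o)$, both expressions tend to $(\infty,o)$ uniformly in $y$. So $T$ is continuous, and (**A**) holds. The only minimizer $(\infty,o)$ is fixed, which gives (**B**). Condition (**C**) follows from (7) and (12).

Start from $X_0=(\emptyset,o)$. By the spacing of the $a_k$, the second coordinate of $X_{a_k-1}$ is $o$. Hence that of $X_{a_k}$ is $(-n_k,\sigma_k(Y_0,\dots,Y_{a_k-1}),1)$. Now (11) gives $\operatorname{Prob}(f(X_{a_k+n_k})\ge1)>\eta$ for every $k$, so the method does not converge. This completes the proof of Theorem 1. □

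*Proof of Corollary 1.* Let $\lambda_s$ be the first marginal of $\Lambda_s$. Under (**N1**) and (**N3**), Lemma 2 allows us to apply Proposition 1 to any limit (3), with $\mathcal G_s=\mathcal K_s$ and $\mu_s=\lambda_s$. This gives (i).

In either special case, (iii) implies (**N1**) and (**N2**) by Theorem 1. Every limit in (**N3**) extends, along a subsequence, to a limit noise. Since $\kappa_s=E[\lambda_s\mid\mathcal H_s]$, it suffices to show that $\lambda_s$ is $\mathcal H_s$-measurable.

For independent $Y_t$ the measure $\lambda_s$ is deterministic. For finite $B$, the measure $\Pi_{t+1}$ is obtained from $\Pi_t$ by conditioning on the first letter being $Y_t$ and deleting that letter. This operation is continuous at pairs $(\Lambda,y)$ for which $y$ has positive probability as the first letter. By Lemma 2(a), $(\Lambda_s,Z_s)$ is almost surely such a pair, so the relation passes to the limit. Thus $\Lambda_s$ is $\mathcal H_{s,r}$-measurable for every $r\le s$. □

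**5.** We turn to applications. By Corollary 1, statement (i) holds whenever (**N1**) holds and $\nu_t(G)\to\nu(G)$ in probability for every Borel set $G$. No rate of convergence is required. For stationary noise, on the other hand, no weaker mixing property can replace independence in Ombach's theorem.

**COROLLARY 2.** *A stationary noise satisfies* (iii) *if and only if the $Y_t$ are independent with law $\nu$.*

*Proof.* Sufficiency is contained in Theorem 1. Assume (iii), and let $\pi$ be a Borel map of $B$ into a finite set. A method satisfying (**A**), (**B**), (**C**) for the image measure $\pi_*\nu$ becomes such a method for $\nu$ after composition with $\pi$. By Corollary 1, the noise $Y'_t=\pi(Y_t)$ satisfies (**N3**).

Extend $Y'$ to a two-sided stationary sequence. By martingale convergence, the limit in (**N3**) is the stationary sequence $\lambda_s=\operatorname{Law}(Y'_s\mid Y'_r,\ r<s)$. The identically distributed variables $H^2(\lambda_s,\pi_*\nu)$ can be summable only if they vanish. So the $Y'_t$ are independent with law $\pi_*\nu$. As $\pi$ was arbitrary, the claim follows. □

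Next let $B=\{0,1\}$ with $\nu$ uniform, and let $C\subset\mathbb N$ be a set of corrupted times. For $t\notin C$ the bit $Y_t$ is fair and independent of the past. For $t\in C$ it is an arbitrary function of the past.

**COROLLARY 3.** *For this noise, each of* (i) *and* (iii) *holds if and only if every pointwise limit of the sequences $(\mathbf 1_C(t_k-i))_{i\ge1}$, with $t_k\to\infty$, has finite support.*

*Proof.* Here $\ell_t\le2$ and $H^2(\nu_t,\nu)=(2-\sqrt2)\mathbf 1_C(t)$. The function $H^2(\cdot,\nu)$ is continuous because $B$ is finite, so Corollary 1 applies. □

Thus corruption at all perfect squares is harmless. Corruption on the sparser set of sums of distinct powers of $10$ defeats some method, as one sees by taking $t_k=1+10+\dots+10^k$.

Sufficiency also extends to operators which vary in time and descend only asymptotically. For independent noise, methods without stepwise descent are studied in Ref. [9].

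**COROLLARY 4.** *Let $(\theta_t)$ be a deterministic sequence in a compact metric space $\Theta$. Let $T:A\times\Theta\times B\to A$ be Borel and continuous in $\nu$-probability as a function of $(x,\theta)$. Assume that $T(\cdot,\theta,\cdot)$ satisfies* (**B**) *and* (**C**) *for each accumulation point $\theta$ of $(\theta_t)$. If* (**N1**) *and* (**N2**) *hold and $X_0$ is independent of the noise, then $X_{t+1}=T(X_t,\theta_t,Y_t)$ satisfies* (1).

*Proof.* Choose the subsequence in (3) so that also $\theta_{t_k+s}\to\bar\theta_s$ for all $s$. The proof of Lemma 2(c), with $J$ defined on $A\times\Theta\times B$, gives $\Xi_{s+1}=T(\Xi_s,\bar\theta_s,Z_s)$. In the proof of Proposition 1, replace $Uf(x)$ by the maximum of $\int f(T(x,\theta,y))\,\nu(dy)$ over the compact set of accumulation points. This function is continuous, vanishes on $A^*$, and is smaller than $f$ elsewhere. The rest of the proof of sufficiency is unchanged. □

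**6.** We end with two noises which explain the form of (**N2**). Let $B$ be the space of binary sequences and let $\nu$ be the law of fair coin tossing. Fix integers $0\le d(t)<t$ for $t\ge1$. For $t\ge1$, let the first digit of $Y_t$ be a copy of digit number $t+1$ of $Y_{d(t)}$. Let all the remaining digits be independent and fair.

For $t\ge1$, the measure $\nu_t$ is $\nu$ conditioned on the value of the first digit, and these values are independent fair bits. So $\ell_t=2$ and $H^2(\nu_t,\nu)=2-\sqrt2$. In particular (**N1**) holds, and the law of the process $(\nu_t)$ does not depend on $d$.

Take first $d(t)=t-1$. Under $\Pi_t$, the digits of $Y_t,Y_{t+1},\dots$ in positions at most $t$ are independent and fair, except for the first digit of $Y_t$. Hence every limit noise has $\Lambda_r=\lambda_r\otimes\nu\otimes\nu\otimes\cdots$. By Lemma 2(a), $Z_s$ has law $\nu$ and is independent of $\mathcal H_{s,r}$ for $r<s$. So $\kappa_s=\nu$, and (i) and (iii) hold, although one digit of each $Y_t$ is known in advance.

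Now take $d(t)=\lfloor t/2\rfloor$. Then $\Pi_t$ determines the first digits of $Y_t,\dots,Y_{2t-1}$. In a limit noise, the first digit of $Z_s$ therefore equals its mean under $\Lambda_r$ for every $r\le s$, so it is $\mathcal H_s$-measurable. Thus $\kappa_s$ is carried by a set of $\nu$-measure $1/2$, and $H^2(\kappa_s,\nu)\ge2-\sqrt2$ for all $s$. By Theorem 1, both (i) and (iii) fail.

The two noises have one-step conditional laws with the same joint distribution, yet only the first makes every method converge.

## References

[1] Kabanov, Yu., Liptser, R. and Shiryaev, A., 1977, On the question of absolute continuity and singularity of probability measures. *Mathematics of the USSR-Sbornik*, **33**, 203–221.

[2] Kakutani, S., 1948, On equivalence of infinite product measures. *Annals of Mathematics*, **49**, 214–224.

[3] Knight, F., 1975, A predictive view of continuous time processes. *Annals of Probability*, **3**, 573–596.

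[4] Ombach, J., 2007, A proof of convergence of general stochastic search for global minimum. *Journal of Difference Equations and Applications*, **13**, 795–802.

[5] Ombach, J. and Tarłowski, D., 2012, Nonautonomous stochastic search in global optimization. *Journal of Nonlinear Science*, **22**, 169–185.

[6] Radwański, M., 2007, Convergence of nonautonomous evolutionary algorithm. *Universitatis Iagellonicae Acta Mathematica*, **45**, 197–206.

[7] Sell, G., 1967, Nonautonomous differential equations and topological dynamics II. Limiting equations. *Transactions of the American Mathematical Society*, **127**, 263–283.

[8] Tarłowski, D., 2011, Sufficient conditions for the convergence of non-autonomous stochastic search for a global minimum. *Universitatis Iagellonicae Acta Mathematica*, **49**, 73–83.

[9] Tarłowski, D., 2017, Global convergence of discrete-time inhomogeneous Markov processes from dynamical systems perspective. *Journal of Mathematical Analysis and Applications*, **448**, 1489–1512.

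[10] Vovk, V., 2007, Merging of opinions in game-theoretic probability, arXiv:0705.0372.

[11] von Weizsäcker, H., 1983, Exchanging the order of taking suprema and countable intersections of σ-algebras. *Annales de l'Institut Henri Poincaré B*, **19**, 91–100.

[12] Xu, Y., 2026, Local search with correlated randomness, arXiv:2607.17469.
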